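# Reflect and Repeat: Antithetic Pairs Are Optimal Variational Batches up to Cubic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Domke and Sheldon showed that dependent batches of samples can give tighter variational objectives, together with approximate posteriors. We determine how much the design of the batch can achieve for a regular posterior in dimension $d$, based on $n\ge d^C$ observations. With $M\le cd^3/\log n$ points, the best worst-case variational gap is of order $d^4/(Mn^2)$. The best worst-case divergence of the approximate posterior is of order $d^4/(M^2n^2)$. The lower bounds hold for $n\le e^{cd/\log d}$. They allow any dependence, marginals and weights, and exact training of the location and full scale matrix. Independent antithetic pairs attain both. The cubic threshold is sharp up to the logarithm: a batch of $64d^3$ points built from an error-correcting code beats this rate for the gap by a factor of $d$.

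## 1 Introduction

A nonnegative unbiased estimator $R$ of a likelihood $p(x)$ defines the variational objective $\mathbb E\log R$. Domke and Sheldon [1] showed that a *coupling* turns $R$ into an approximate posterior $Q$ satisfying

$$\mathrm{KL}[Q\,\|\,p(\cdot|x)]\ \le\ \mathrm{gap}:=\log p(x)-\mathbb E\log R. \tag{1}$$

They derive couplings for antithetic, stratified, Latin hypercube and quasi-Monte Carlo sampling, and for combinations of these. Their implementation draws $M$ dependent points, applies a trained affine map, and resamples one point by its importance weight. This leaves a very large space of possible designs.

We ask: *how much can be gained by designing the batch well?* We study smooth, nearly Gaussian posteriors, a case that is common in the experiments of [1]. Until the batch has about $d^3$ points, no design improves the worst case of independent reflected pairs by more than a constant factor.

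**Table 1.** Worst-case errors after training. The theorems give the ranges of $n$.

| Batch | Size $M$ | Gap | $\mathrm{KL}$ of $Q$ |
|---|---|---|---|
| Any rule (Thm. 1) | $\le cd^3/\log n$ | $\ge c\,d^4/(Mn^2)$ | $\ge c\,d^4/(M^2n^2)$ |
| Antithetic pairs (Thm. 7) | even, $\le d^4$ | $\le C\,d^4/(Mn^2)$ | $\le C\,d^4/(M^2n^2)$ |
| Rotated code (Thm. 8) | $64d^3$ | $\le C/n^2$ | $\le$ gap |
| Exact moments (Thm. 9) | $O(d^{6\ell})$ | $\le d^{C_\ell}/n^{2\ell+2}$ | $\le$ gap |

The exponent $n^{-2}$ for reflection is known. It goes back to Geweke [2], and Goodman, Lin and Morzfeld [3] derive it for importance weights. Pozza, Durante and Szabo [4] study the distribution $Q$ of a single pair and prove it optimal among skew-symmetric perturbations of a given symmetric approximation. Katsevich [5] identifies $d^2/n$ as the ratio governing Laplace approximation and its skew correction. Our main contribution is the lower bound, which compares reflection with every trained batch.

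## 2 Setup and Motivation

Write $p(z,x)=e^{-nV(z)}$ for $z\in\mathbb R^d$. The class $\mathcal V$ of *regular* potentials consists of smooth $V$ such that, everywhere,

$$\tfrac12I\preceq\nabla^2V\preceq 2I,\qquad \|\nabla^kV\|_{\rm op}\le1\quad(k=3,4,5).$$

**Definition.** A *batch rule* of size $M$ is a random tuple $(u_m,w_m)_{m\le M}$ of points $u_m\in\mathbb R^d$ and weights $w_m\ge0$, not all zero, such that $\mathbb E\sum_m w_mF(u_m)=\int F$ for all measurable $F\ge0$. For an invertible affine map $T$, set

$$R=|\det T|\sum_m w_m\,p(Tu_m,x). \tag{2}$$

Let $Q$ be the law of $Tu_m$ when $m$ is selected in proportion to the $m$-th term.

This is a valid estimator-coupling pair in the sense of [1], so Eq. (1) holds. Training means choosing $T$ with full knowledge of $V$. The generic algorithm of [1, Sec. 5] has standard Gaussian marginals, with density $\varphi$, and $w_m=1/(M\varphi(u_m))$. The definition also includes unequal strata, non-Gaussian base distributions, and compositions of the techniques in [1, Table 1]. A rule may depend on $d$ and $n$.

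### 2.1 Example

Let $\varepsilon=n^{-1/2}$, let $z_*$ minimize $V$, and put $H=\nabla^2V(z_*)$. Define

$$\tilde V(y)=V(z_*+H^{-1/2}y)-V(z_*),\qquad t_k=-\nabla^k\tilde V(0)/k!,\qquad b=3\operatorname{tr}t_3 .$$

Consider the shifted Laplace map $T_*u=z_*+H^{-1/2}(\varepsilon u+\varepsilon^2b)$. In the coordinate $u$, the posterior is proportional to $\varphi e^h$, where $h(u)=|u|^2/2-n\tilde V(\varepsilon u+\varepsilon^2b)$. Expanding in $\varepsilon$ gives $h=\varepsilon h_1+\varepsilon^2h_2+\cdots$, with

$$h_1=t_3[u^3]-\langle b,u\rangle,\qquad h_2=t_4[u^4]+3t_3[u,u,b]-|b|^2/2 .$$

Likewise $e^h=1+\varepsilon P_1+\varepsilon^2P_2+\cdots$, where $P_i$ is a polynomial of degree at most $3i$ with the parity of $i$.

A pair $\pm u$ cancels $P_1$. What remains first is $P_2=h_2+h_1^2/2$, which contains the square of a cubic. Cubics form a space of dimension about $d^3/6$. A smaller batch therefore lies in the zero set of some cubic, and cannot integrate its square correctly.

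This classical observation [6] suggests the threshold, but does not prove a lower bound here. The batch is random, and training chooses $d(d+1)$ real parameters after seeing the target.

### 2.2 Notation and Conventions

Proofs are in Secs. 6 and 7. The letters $c,C$ denote positive absolute constants, and $d\ge2$. We write $O^*(\varepsilon^j)$ for a quantity bounded in absolute value by $d^C\varepsilon^j$. The exponent in the hypothesis $n\ge d^C$ is chosen last, so that $O^*(\varepsilon)$ terms are as small as needed.

The standard Gaussian measure is $\gamma$, and $\lambda(g)=\int g\,d\lambda$. Norms and inner products of functions of $u$ are those of $L^2(\gamma)$.

For a symmetric $k$-tensor $t$, the norm $\|t\|_{\rm op}$ is its norm as a multilinear form, and $\operatorname{tr}$ contracts two indices. We have

$$\|t\|_F^2\le d^{k-1}\|t\|_{\rm op}^2,\qquad \|\operatorname{tr}t\|_{\rm op}\le d\|t\|_{\rm op}.$$

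The space $\mathcal H_k$ of Hermite polynomials of degree $k$ consists of the polynomials $I_k(t)$ with leading term $t[u^k]$, and $\|I_k(t)\|^2=k!\|t\|_F^2$. In particular,

$$I_3(t)=t[u^3]-3\langle\operatorname{tr}t,u\rangle,\qquad I_4(t)=t[u^4]-6(\operatorname{tr}t)[u^2]+3\operatorname{tr}\operatorname{tr}t .$$

By hypercontractivity, $\|gg'\|\le27\|g\|\|g'\|$ for polynomials of degree at most 3. See [7] for these facts about Hermite polynomials.

## 3 The Lower Bound

**Theorem 1.** *Let $d\ge C$, $n\ge d^C$, $M\ge1$ and $B\ge0$ satisfy*

$$B+d^2\log n\ \le\ c\min\Big\{\frac{d^5}{M},\ \frac{d^3}{\log d}\Big\}. \tag{3}$$

*For any collection of at most $e^B$ batch rules of size $M$, there is $V\in\mathcal V$ such that every rule in the collection, with every invertible affine $T$, has*

$$\mathrm{gap}\ge\frac{c\,d^4}{Mn^2}\qquad\text{and}\qquad \mathrm{KL}[Q\,\|\,p(\cdot|x)]\ge\frac{c\,d^4}{M^2n^2}.$$

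The case $B=0$ gives the first row of Table 1. Larger $B$ allows the rule itself to be learned. For example, when $M\le d^2$, tuning $cd^3/\log d$ further bits of the rule does not help.

The proof has three steps. We perturb a Gaussian at random, linearize the two errors, and replace training by guessing.

### 3.1 Perturb

Fix a smooth cutoff $\chi(z)=\chi_0(|z|^2)$ that equals 1 for $|z|\le1$ and 0 for $|z|\ge2$. For $X\in\mathcal H_3$ and $S\in\mathcal H_4$, put

$$V(z)=\tfrac12|z|^2-\chi(z)\big(\varepsilon^3X(z/\varepsilon)+\varepsilon^4S(z/\varepsilon)\big). \tag{4}$$

Call $(X,S)$ *admissible* if both of its tensors have operator norm at most a small constant $\alpha_0$. Then $V\in\mathcal V$. Throughout the lower bound we use the coordinate $u=z/\varepsilon$. We write $p$ for the posterior density in that coordinate and set $r=p/\varphi$.

The next result is the core of the proof. Even a set of perturbations with extremely small probability contains members that a given batch treats differently.

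**Proposition 2.** *There is $c_1>0$ with the following property. Let $d\ge C$ and $M\le c_1d^3$. Let $\lambda$ be a random nonnegative measure with at most $M$ atoms, such that*

$$\lambda(1)\le1,\qquad \mathbb E\lambda\le\gamma,\qquad \mathbb E\lambda(1)\ge1-10^{-4}.$$

*Let $\mathcal G\subset\mathcal H_3\times\mathcal H_4$ have standard Gaussian measure greater than $e^{-K}$, where $K=c_1\min\{d^5/M,\ d^3/\log d\}$. Then one of the following holds.*

1. *$\mathcal G$ contains $(X,S)$ and $(X,S+U)$, with $\mathbb E\lambda(U)^2\ge c_1d^5/M$.*
2. *$\mathcal G$ contains $(X+iU+jU',S)$ for all $i,j\in\{0,1\}$, with $\mathbb E\lambda\big(UU'-\langle U,U'\rangle\big)^2\ge c_1d^6/M$.*

### 3.2 Linearize

Let $\mathbb B=\{|u|\le d\}$. Given a rule and a map $T'$, let $A$ be the total mass of

$$|\det T'|\sum_{m:\,T'u_m\in\mathbb B}w_m\,\varphi(T'u_m)\,\delta_{T'u_m}.$$

Let $\bar\lambda$ be this measure divided by $A$, or $\delta_0$ if $A=0$. Neither $A$ nor $\bar\lambda$ depends on the target.

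Let $\mathcal U$ be the set of affine maps whose $d(d+1)$ coefficients are within $\varepsilon^8$ of those of the identity. The next two lemmas assume $d\ge C$, $d^C\le n\le e^d$ and $M\le d^3$.

**Lemma 3.** *Let $(X,S)$ be admissible and let $\delta\le d^2\varepsilon^2$. Suppose a rule with map $T$ has $\mathrm{KL}[Q\|p]\le\delta^2$. Then for every $T'\in\mathcal UT$, and every polynomial $g$ of degree at most 6,*

$$\mathrm{TV}(\mathbb E\bar\lambda,\gamma)=O^*(\varepsilon), \tag{5}$$

$$\big|\mathbb E[\bar\lambda(g)/\bar\lambda(r)]-\gamma(g)\big|\le\big(4\delta+O^*(\varepsilon^4)\big)\|g\|. \tag{6}$$

*If also $\mathrm{gap}\le\delta^2$, then*

$$\Big(\mathbb E\big[\big(\sqrt{A\bar\lambda(r)}-1\big)^2\big]\Big)^{1/2}\le\delta+O^*(\varepsilon^4). \tag{7}$$

### 3.3 Guess

The affine group is not compact, and a rule may place points at many scales. Nevertheless, any useful map can be guessed at a cost of $O(d^2\log n)$ nats.

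**Lemma 4.** *For every batch rule of size $M$ there is a probability measure $\Pi$ on invertible affine maps with the following property. If $T$ gives $\mathrm{TV}(Q,\gamma)\le1/4$ for some target, then $\Pi(\mathcal UT)\ge e^{-Cd^2\log n}$.*

Proposition 2 and Lemma 3 will show that one guess serves at most an $e^{-K}$ fraction of targets. Condition (3) ensures that $K$ exceeds the cost of guessing.

## 4 Deriving Upper Bounds

### 4.1 General Tools

Call a random atomic probability measure $\lambda$ with $\mathbb E\lambda=\gamma$ a *Gaussian batch*. Dividing the mass of each atom by $\varphi$ gives a batch rule.

**Lemma 5.** *Fix $j\ge2$. Let $V\in\mathcal V$ satisfy $\|\nabla^kV\|_{\rm op}\le1$ for $3\le k\le j+2$, and let $n\ge d^{C_j}$. Every Gaussian batch, used with $T_*$, has*

$$\mathrm{gap}\le3\operatorname{Var}\Big(\sum_{i<j}\varepsilon^i\lambda(P_i)\Big)+O^*(\varepsilon^{2j}),$$

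*where the constant in $O^*$ depends only on $j$.*

The second tool is a known representation result for moment sets [8]. We include a short proof.

**Lemma 6.** *Let $\nu$ be a probability measure on a Euclidean space, and let $g_1,\dots,g_J$ be integrable. There is a random probability measure with at most $J+1$ atoms and mean $\nu$ that almost surely integrates every $g_i$ exactly.*

### 4.2 Specific Batches

**Theorem 7.** *Let $d\ge C$ and $d^C\le n\le e^d$, and let $M\le d^4$ be even. For every $V\in\mathcal V$, the batch of $M/2$ independent Gaussian antithetic pairs, used with $T_*$, has*

$$\mathrm{gap}\le\frac{Cd^4}{Mn^2}\qquad\text{and}\qquad\mathrm{KL}[Q\,\|\,p(\cdot|x)]\le\frac{Cd^4}{M^2n^2}.$$

Both bounds of Theorem 1 are therefore tight for $M\ge2$. To show that its range of $M$ is nearly tight too, we combine three ingredients.

- A multiset $\mathcal C=-\mathcal C\subset\{\pm1\}^d$ of size at most $16d^3$, whose coordinates are unbiased and 6-wise independent under a uniform draw. Duals of extended BCH codes provide this [9].
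- Four random radii $\rho_i$ with weights $a_i$. These come from Lemma 6, applied to the law of $\rho=|u|$ under $\gamma$ and the functions $\rho^2,\rho^4,\rho^6$.
- An independent, uniformly random orthogonal matrix $O$.

The *rotated code* puts mass $a_i/|\mathcal C|$ at $\rho_iO\xi/\sqrt d$ for each $i$ and each $\xi\in\mathcal C$. It is a Gaussian batch with $M\le64d^3$.

**Theorem 8.** *For $d\ge C$, $n\ge d^C$ and every $V\in\mathcal V$, the rotated code with $T_*$ has $\mathrm{gap}\le C/n^2$.*

At this size, $d^4/(Mn^2)$ is of order $d/n^2$. Larger polynomial batches also improve the exponent of $n$.

**Theorem 9.** *For each $\ell\ge1$ there is a Gaussian batch with $M\le2\binom{d+6\ell}{6\ell}$ and the following property. If $V\in\mathcal V$, $\|\nabla^kV\|_{\rm op}\le1$ for $3\le k\le2\ell+4$, and $n\ge d^{C_\ell}$, then with $T_*$ it has $\mathrm{gap}\le d^{C_\ell}n^{-2\ell-2}$.*

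## 5 Conclusions

For regular posteriors, the simplest dependent batch in [1] is minimax optimal up to a constant until $M$ is within a logarithm of $d^3$. This holds for the likelihood bound and, separately, for the coupled posterior.

Several works use or learn dependence among samples to tighten bounds or reduce variance [10, 11, 12]. Theorem 1 limits this approach when the estimator has the form (2). It does not cover annealing or sequential Monte Carlo, whose points adapt to evaluations of the target. It also requires $\log n\le cd/\log d$, and its constants are not optimized. Theorem 9 is an existence statement, and we do not claim that its batch can be generated efficiently.

Lower bounds of order $d^3$ for exact cubature of degree six are classical [6, 13], as is the trace-rank inequality we use [14]. Those bounds concern a fixed formula. What is new here is a quantitative bound that fails on so few targets that it survives training. The Cauchy–Schwarz step that produces four targets is standard in quadratic anticoncentration [15]. The rotated code combines the spherical-radial rules of Monahan and Genz [16] with the code-based cubature of Victoir [17] and Kuperberg [18]. It is not exact in degree six, and Theorem 8 shows that it need not be.

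## 6 Proofs for the Lower Bound (Sec. 3)

We use two standard concentration results. First, an $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, and falls $t$ below its mean with probability at most $e^{-t^2/(2L^2)}$. Second, by [19, Lemma 1], independent standard normals $g_i$ and numbers $0\le a_i\le k^{-1}\sum_ja_j$, not all zero, satisfy

$$\Pr\Big(\sum_i a_ig_i^2\le\tfrac12\sum_i a_i\Big)\le e^{-k/16}. \tag{8}$$

### 6.1 Proof of Proposition 2

The map $Jg=\lambda(g)$ is a contraction from $L^2(\gamma)$ to the square-integrable random variables, because $\lambda(g)^2\le\lambda(g^2)$. Let $\tau_k=\|J|_{\mathcal H_k}\|_{\rm HS}^2$, and let $\eta>0$ be a small constant chosen below.

Suppose first that $\tau_4\ge\eta d^5/M$. Draw independent standard Gaussians $X\in\mathcal H_3$ and $S_0,S_1\in\mathcal H_4$. By Cauchy–Schwarz, both $(X,S_i)$ lie in $\mathcal G$ with probability greater than $e^{-2K}$. By Eq. (8), $\|J(S_1-S_0)\|^2\ge\tau_4$ except with probability $e^{-\tau_4/16}$. For $c_1\le\eta/32$ the two events meet, which gives alternative 1.

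From now on assume $\tau_4<\eta d^5/M$. Write $D=\dim\mathcal H_3\ge d^3/6$.

**Step 1: the lower-degree part of a product is negligible.** Let $K_k(u,v)$ be the reproducing kernel of $\mathcal H_k$ and put $\pi=\mathbb E[\lambda\otimes\lambda]$. Then $\tau_k=\pi(K_k)$, and both marginals of $\pi$ are at most $\gamma$.

With $a=\langle u,v\rangle$ and $e=(d-|u|^2-|v|^2)/2$, Mehler's formula [7] gives

$$K_2=\frac{a^2}{2}+e,\qquad K_4=\frac{a^4}{24}+\frac{a^2e}{2}+\frac{e^2}{2}+a^2+e-\frac d4 .$$

Hence $a^4\le48K_4+C(e^2+d^2)$. Since $\pi(e^2)\le Cd^2$, Cauchy–Schwarz gives $\tau_2\le C\sqrt{\tau_4+d^2}$.

Let $\mu_k:\mathcal H_3\otimes\mathcal H_3\to\mathcal H_k$ multiply two polynomials and project the product. By the Hermite product formula [7], $\mu_{6-2i}$ is a constant multiple of contraction over $i$ index pairs followed by symmetrization. Thus $\|\mu_{6-2i}\|_{\rm op}^2\le Cd^i$. Define the symmetric bilinear maps

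$$\beta^+(y,y')=J\mu_6(y\otimes y'),\qquad \beta^-(y,y')=J(\mu_4+\mu_2)(y\otimes y').$$

Their sum is $\beta(y,y')=J(yy'-\langle y,y'\rangle)$. For small enough $\eta$ and $c_1$,

$$\|\beta^-\|_{\rm HS}^2\le C(d\tau_4+d^2\tau_2)\le C(d\tau_4+d^3)\le\frac{D^2}{12800M}. \tag{9}$$

**Step 2: every large subspace carries a large error.** For a subspace $W\subset\mathcal H_3$ with orthonormal basis $(e_i)$, define

$$G_W(y)=\sum_i\big(\|\beta^+(y,e_i)\|^2+\|\beta^-(y,e_i)\|^2\big),\qquad \sigma(W)=\sum_iG_W(e_i).$$

Hypercontractivity gives $\sigma(W)\le729D^2$.

Suppose $\dim W\ge D/2$. The random matrix $\Lambda=(\lambda(e_ie_j))$ is positive semidefinite with rank at most $M$. By Cauchy–Schwarz, $\mathbb E\lambda(e_i^2)\ge1-27\cdot10^{-2}\ge1/2$. Therefore

$$\mathbb E\|\Lambda\|_F^2\ge\frac{(\mathbb E\operatorname{tr}\Lambda)^2}{M}\ge\frac{D^2}{16M}.$$

We may assume $M\le D/64$, and then

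$$\sigma(W)\ge\tfrac12\mathbb E\|\Lambda-\lambda(1)I\|_F^2\ge\tfrac12\Big(\frac D{4\sqrt M}-\sqrt D\Big)^2\ge\frac{D^2}{128M}. \tag{10}$$

**Step 3: on some subspace the error is evenly spread.** Let $L=\lceil\log_2(10^5M)\rceil$ and $N=D/(2L)\ge cd^3/\log d$.

Start with $W=\mathcal H_3$. In each round, remove from $W$ the eigenvectors of $G_W|_W$ whose eigenvalues exceed $\sigma(W)/N$. This removes at most $N$ dimensions, so Eq. (10) applies throughout the first $L$ rounds. Since $729\cdot128<10^5$, one of these rounds retains at least half of $\sigma$.

Let $W$ be the subspace after that round, and write $\sigma=\sigma(W)$. Shrinking $W$ can only decrease $G_W(y)$, so

$$G_W(y)\le\frac{2\sigma}N\|y\|^2\qquad(y\in W). \tag{11}$$

By Eqs. (9) and (10), $\beta^-$ contributes at most $\sigma/100$ to $\sigma$. Also $\sigma\ge D/2\ge N$.

**Step 4: a lower tail bound.** Let $U,U'$ be independent standard Gaussians in $W$. Let $\Gamma$ be the Gram operator of $\beta^+$ on $W\otimes W$. It satisfies $\|\Gamma\|_{\rm op}\le C$ and $0.99\sigma\le\operatorname{tr}\Gamma\le\sigma$.

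Let $\Gamma_U$ be the Gram matrix of $\beta^+(U,\cdot)$ on $W$. Its entries are Gaussian quadratic forms whose variances sum to at most $2\|\Gamma\|_F^2\le C\sigma$. Its mean has trace $\operatorname{tr}\Gamma$ and, by Eq. (11), operator norm at most $2\sigma/N$. Hence

$$\mathbb E\|\Gamma_U\|_F^2\le2\sigma^2/N+C\sigma\le C'\sigma^2/N.$$

Take $k=\lfloor N/(100C')\rfloor$. The largest $k$ eigenvalues of $\Gamma_U$ sum to at most $\sqrt k\|\Gamma_U\|_F$, whose mean is at most $0.1\sigma$. The remaining eigenvalues therefore have expected sum at least $0.81\sigma$.

Let $F(U)$ be the Hilbert–Schmidt distance from $\beta(U,\cdot)|_W$ to the operators of rank at most $k$. The triangle inequality gives

$$(\mathbb EF^2)^{1/2}\ge0.9\sqrt\sigma-0.1\sqrt\sigma=0.8\sqrt\sigma .$$

By Eq. (11), $F$ is $2\sqrt{\sigma/N}$-Lipschitz. For large $d$ it follows that $\mathbb EF\ge0.75\sqrt\sigma$, and so $F\ge\sqrt\sigma/2$ except with probability $e^{-N/128}$.

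Fix $U$ with $F(U)\ge\sqrt\sigma/2$. Let $s_1\ge s_2\ge\cdots$ be the squared singular values of $\beta(U,\cdot)|_W$. The numbers $a_i=\min(s_i,s_k)$ have sum at least $\max(\sigma/4,ks_k)$. Applying Eq. (8) over $U'$ yields

$$\Pr\big(\|\beta(U,U')\|^2<\sigma/8\big)\le e^{-N/128}+e^{-k/16}. \tag{12}$$

**Step 5: four targets.** Draw independent standard Gaussians $S\in\mathcal H_4$, $X_\perp\in W^\perp$ and $Y_0,Y_1,Y_0',Y_1'\in W$. Each pair

$$\big(X_\perp+(Y_i+Y_j')/\sqrt2,\ S\big),\qquad i,j\in\{0,1\},$$

is standard Gaussian. Two applications of Cauchy–Schwarz show that all four lie in $\mathcal G$ with probability greater than $e^{-4K}$.

The increments $U=(Y_1-Y_0)/\sqrt2$ and $U'=(Y_1'-Y_0')/\sqrt2$ are independent standard Gaussians in $W$. For small $c_1$, the probability $e^{-4K}$ exceeds the bound in Eq. (12). Together with Eq. (10), this gives alternative 2. ∎

### 6.2 The Hard Targets

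Let $(X,S)$ be admissible. Since $\varepsilon d\le1$, every homogeneous part of the polynomial in Eq. (4) has operator norm at most $C\alpha_0$. The derivatives of $\chi$ have operator norms bounded independently of $d$. Thus $V\in\mathcal V$ for small $\alpha_0$.

The posterior is proportional to $\varphi e^h$, where $h=\chi(\varepsilon u)(\varepsilon X+\varepsilon^2S)$. For small $\alpha_0$ we have $|h|\le(1+|u|^2)/4$. The region $|u|>d-1$ therefore contributes at most $e^{-d^2/10}$ to $\gamma(e^h)$, and similarly little to the Gaussian integrals of $X$, $S$ and $X^2$.

Assume $n\le e^d$. Taylor expansion then gives $\gamma(e^h)=1+\varepsilon^2\|X\|^2/2+O^*(\varepsilon^3)$. Consequently $p(|u|>d-1)\le\varepsilon^8$, and uniformly on $|u|\le d+1$,

$$r=1+\varepsilon X+\varepsilon^2\Big(S+\frac{X^2-\|X\|^2}2\Big)+O^*(\varepsilon^3). \tag{13}$$

On this ball, $r-1$ and $\nabla r$ are $O^*(\varepsilon)$. Every polynomial of degree at most 6 and norm 1 is bounded there by $d^C$, as is its gradient.

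### 6.3 Proof of Lemma 3

Absorb $T$ into the rule, and scale so that $R=\sum_m w_mp(u_m)$ has mean 1. Write $T'=GT$ and $\mathbb B'=G^{-1}\mathbb B$. This set lies between the balls of radii $d-1$ and $d+1$. For $u\in\mathbb B'$,

$$|Gu-u|=O^*(\varepsilon^8),\qquad|\det G|\,p(Gu)=p(u)\big(1+O^*(\varepsilon^8)\big). \tag{14}$$

**Eq. (7).** Unbiasedness and Eq. (14) give $\mathbb E|R-A\bar\lambda(r)|=O^*(\varepsilon^8)$. Also,

$$\mathrm{gap}=-2\mathbb E\log\sqrt R\ge2\mathbb E(1-\sqrt R)=\mathbb E(\sqrt R-1)^2.$$

The claim follows from $(\sqrt s-\sqrt t)^2\le|s-t|$ and the triangle inequality.

**Eq. (5).** The inequality $\int(\sqrt Q-\sqrt p)^2\le\mathrm{KL}[Q\|p]\le\delta^2$ gives $Q(\mathbb R^d\setminus\mathbb B')\le(\delta+\varepsilon^4)^2=O^*(\varepsilon^4)$.

Define $Q'(F)=\mathbb E[\bar\lambda(rF)/\bar\lambda(r)]$. Sampling from $Q'$ amounts to restricting the original selection to $\mathbb B'$, changing its weights as in Eq. (14), and applying $G$. Hence

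$$\mathrm{TV}(Q',G_\#Q)=O^*(\varepsilon^4). \tag{15}$$

Consecutive measures in the list $\mathbb E\bar\lambda,\ Q',\ G_\#Q,\ G_\#p,\ G_\#\gamma,\ \gamma$ are now within $O^*(\varepsilon)$ in total variation.

**Eq. (6).** Take $\|g\|=1$ and put $F=1_{\mathbb B'}\,g/r$. By Eqs. (14) and (15),

$$\mathbb E[\bar\lambda(g)/\bar\lambda(r)]=Q'(g/r)=Q(F)+O^*(\varepsilon^4).$$

Moreover, $p(F)=\gamma(g)+O^*(\varepsilon^4)$ and $p(F^2)\le2$. Finally, Cauchy–Schwarz gives

$$|Q(F)-p(F)|\le\delta\Big(\sqrt{Q(F^2)}+\sqrt{p(F^2)}\Big)\le\delta\big(2\sqrt2+\delta\|F\|_\infty\big)\le4\delta .\qquad∎$$

### 6.4 Proof of Lemma 4

Let $\nu$ be the average of the laws of $u_1,\dots,u_M$. Draw $v_0,\dots,v_d$ from $\nu$ and $y_0,\dots,y_d$ uniformly from $[-2d,2d]^d$, all independently. Let $\Pi$ be the law of the affine map sending each $v_j$ to $y_j$. If that does not define an invertible map, use the identity.

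Let $T$ be as in the statement. Selection from the batch implies $Q\le M\,T_\#\nu$. The measure $(Q\wedge\gamma)|_{\mathbb B}$ has mass at least $1/2$, and at most $1/5$ of mass lies within distance $1/4$ of any hyperplane.

Thus, with probability at least $(4M)^{-d-1}$, every $Tv_j$ lies in $\mathbb B$ and at distance at least $1/4$ from the affine hull of its predecessors. On that event,

$$\Delta=|\det(Tv_1-Tv_0,\dots,Tv_d-Tv_0)|\ge4^{-d}.$$

The linear map $G\mapsto(GTv_j)_{j=0}^d$ has Jacobian $\Delta^d$ and sends $\mathcal U$ into the product of the cubes. Therefore

$$\Pi(\mathcal UT)\ge(4M)^{-d-1}\,4^{-d^2}\Big(\frac{2\varepsilon^8}{4d}\Big)^{d(d+1)}\ge e^{-Cd^2\log n}.\qquad∎$$

### 6.5 Proof of Theorem 1

For small $c$, Eq. (3) implies $n\le e^d$ and $M\le c_1d^3$. Let $(X,S)$ be $\alpha/\sqrt d$ times a standard Gaussian in $\mathcal H_3\times\mathcal H_4$. A standard Gaussian tensor of fixed order has expected operator norm $O(\sqrt d)$, by the usual net argument. We can therefore fix $\alpha>0$ so that $(X,S)$ is admissible with probability at least $0.98$.

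Fix a rule and a map $T'$. For a small constant $c_2$, define two sets of admissible targets, using the error terms supplied by Lemma 3:

- $\mathcal G_{\rm gap}$, where Eqs. (5) and (7) hold with $\delta=c_2d^2\varepsilon^2/\sqrt M$;
- $\mathcal G_{\rm KL}$, where Eqs. (5) and (6) hold with $\delta=c_2d^2\varepsilon^2/M$.

We claim that each has probability at most $e^{-K}$. Suppose one of them does not.

**Choosing a test polynomial.** Put $\bar\nu=\mathbb E\bar\lambda$, and multiply the atoms of $\bar\lambda$ by $d(\bar\nu\wedge\gamma)/d\bar\nu$. By Eq. (5), this removes expected mass $O^*(\varepsilon)$. The resulting measure satisfies the hypotheses of Proposition 2.

Apply that proposition and rescale by $\alpha/\sqrt d$. Set $g=U$ in alternative 1 and $g=UU'-\langle U,U'\rangle$ in alternative 2. In either case,

$$\mathbb E\bar\lambda(g)^2\ge c_3d^4/M,\qquad\|g\|\le Cd^2, \tag{16}$$

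where $c_3$ does not depend on $c_2$. The norm bound holds because $U$ and $U'$ are differences of admissible polynomials.

Let $\mathsf D$ denote the difference over the two targets, or the mixed second difference over the four. For $\theta\in\{\frac12,-1\}$, Eq. (13) gives

$$\mathsf D\big[\bar\lambda(r)^\theta\big]=\theta\varepsilon^2\bar\lambda(g)+\theta(\theta-1)\varepsilon^2\bar\lambda(U)\bar\lambda(U')+O^*(\varepsilon^3). \tag{17}$$

The middle term occurs only in alternative 2. In that alternative, the first difference along $U$ is $\theta\varepsilon\bar\lambda(U)+O^*(\varepsilon^2)$, and similarly for $U'$.

**The set $\mathcal G_{\rm gap}$.** Take $\theta=1/2$. Eq. (7) implies $\mathbb E|A-1|=O^*(\varepsilon)$. In alternative 2, its first difference gives $\mathbb E[A\bar\lambda(U)^2]=O^*(\varepsilon^2)$. After multiplication by $\sqrt A$, the middle term of Eq. (17) is thus $O^*(\varepsilon^3)$ in root mean square.

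Applying $\mathsf D$ to Eq. (7) now yields

$$\tfrac12\varepsilon^2\big(\mathbb E[A\bar\lambda(g)^2]\big)^{1/2}\le4\delta+O^*(\varepsilon^3).$$

Since $\mathbb E[A\bar\lambda(g)^2]\ge c_3d^4/M-O^*(\varepsilon)$, this is false for small $c_2$.

**The set $\mathcal G_{\rm KL}$.** Take $\theta=-1$. In alternative 2, use the test polynomial $U$ in Eq. (6) and take the first difference along $U$. This gives $\mathbb E\bar\lambda(U)^2=O^*(\varepsilon)$. The same holds for $U'$, so $\mathbb E|\bar\lambda(g)\bar\lambda(U)\bar\lambda(U')|=O^*(\varepsilon)$.

Applying $\mathsf D$ to Eq. (6), with the test polynomial $g$, yields

$$\varepsilon^2\,\mathbb E\bar\lambda(g)^2\le16\delta\|g\|+O^*(\varepsilon^3).$$

For small $c_2$ this contradicts Eq. (16). The claim is proved.

**Accounting for training.** Suppose an admissible target has, for some $T$,

$$\mathrm{gap}\le\frac{c_2^2d^4}{Mn^2}\qquad\text{or}\qquad\mathrm{KL}[Q\|p]\le\frac{c_2^2d^4}{M^2n^2}.$$

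In either case $\mathrm{TV}(Q,\gamma)=O^*(\varepsilon)$. By Eq. (1) and Lemma 3, the target belongs to $\mathcal G_{\rm gap}\cup\mathcal G_{\rm KL}$ for every $T'\in\mathcal UT$. By Lemma 4, these maps have $\Pi$-measure at least $e^{-Cd^2\log n}$.

Fubini's theorem and Markov's inequality place all such targets in a set of probability at most $2e^{Cd^2\log n-K}$. Summing over the $e^B$ rules and using Eq. (3) gives a total below $0.01$. Some admissible target therefore satisfies both lower bounds for every rule and every $T$. ∎

## 7 Proofs for the Upper Bounds (Sec. 4)

In this section $p\propto\varphi e^h$ is the posterior in the coordinate of Sec. 2.1, and $Z=\gamma(e^h)$. The density $p$ is $\frac14$-strongly log-concave with mode $-\varepsilon b$, where $|b|\le Cd$. Its moments of fixed order are therefore polynomial in $d$, and $p(|u|>d)\le e^{-cd^2}$ for large $d$.

### 7.1 Proof of Lemma 5

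Put $f=\min(e^h,2)$ and $\tilde Z=\gamma(f)$. Taylor's theorem gives $|h|\le O^*(\varepsilon)(1+|u|)^3$. It also bounds the remainder of $h$ after order $\varepsilon^{j-1}$ by $O^*(\varepsilon^j)(1+|u|)^{j+2}$. Since $|f-\sum_{i<j}h^i/i!|\le C_j|h|^j$ for all real $h$,

$$\Big\|f-\sum_{i<j}\varepsilon^iP_i\Big\|=O^*(\varepsilon^j),\qquad 0\le1-\frac{\tilde Z}{Z}\le p(h>\log2)=O^*(\varepsilon^{2j}). \tag{18}$$

The last estimate is Markov's inequality for $h^{2j}$. In particular, $\tilde Z=1+O^*(\varepsilon)$.

The variable $\tilde R=\lambda(f)/\tilde Z$ has mean 1, and

$$\mathrm{gap}\le\mathbb E[\tilde R-1-\log\tilde R]+\log(Z/\tilde Z).$$

The integrand is at most $(\tilde R-1)^2$ when $\tilde R\ge1/2$, and at most $C_j|\log\tilde R|^{2j}$ otherwise. In the second case Jensen's inequality gives $|\log\tilde R|\le\lambda(|h|)+|\log\tilde Z|$, whose $2j$-th moment is $O^*(\varepsilon^{2j})$.

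Thus $\mathrm{gap}\le\operatorname{Var}\tilde R+O^*(\varepsilon^{2j})$, and Eq. (18) completes the proof. ∎

### 7.2 Proof of Lemma 6

Start with a single atom drawn from $\nu$. We enforce the constraints one at a time, using the classical two-point decomposition of a centered law.

Given the current random measure $\lambda$, let $Y=\lambda(g_i)-\nu(g_i)$. Keep $\lambda$ if $Y=0$. Otherwise draw two copies $\lambda^+,\lambda^-$ from the product law reweighted by $(Y^+-Y^-)1\{Y^+>0>Y^-\}$, and output

$$\frac{-Y^-\lambda^++Y^+\lambda^-}{Y^+-Y^-}.$$

This integrates $g_i$ exactly and preserves the earlier constraints. It also preserves the mean, because $\mathbb E\max(Y,0)=\mathbb E\max(-Y,0)$.

After $J$ steps there are at most $2^J$ atoms. The probability vectors on these atoms that satisfy all constraints form a polytope, whose vertices have at most $J+1$ nonzero entries. Replace the weight vector by a random vertex with the same mean. ∎

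### 7.3 Proof of Theorem 7

Let $k=M/2$. We have $\|h_1\|^2=6\|t_3\|_F^2\le Cd^2$. The Hermite expansion of $h_2$ gives $\operatorname{Var}_\gamma h_2\le Cd^3$. Hence $\bar P_2=P_2-\gamma(P_2)$ satisfies $\|\bar P_2\|^2\le Cd^4$.

The pairs cancel $P_1$, and $\operatorname{Var}\lambda(P_2)=\|\bar P_2\|^2/k$. Lemma 5 with $j=3$ proves the bound on the gap.

For the divergence, write $Q=(1-\eta)Q_0+\eta Q_1$. Here $Q_0$ conditions on all points lying in $\mathbb B$, and $\eta\le Me^{-cd^2}$. Put $r=p/\varphi$. Since $\eta Q_1\le M\gamma$ and $n\le e^d$,

$$\eta\,\mathrm{KL}[Q_1\|p]\le\eta\log(M/\eta)+\sqrt{\eta M}\,\|\log r\|=O^*(\varepsilon^6).$$

By Eq. (18), $Z=1+\varepsilon^2\gamma(P_2)+O^*(\varepsilon^3)$. So on $\mathbb B$, the even part of $r$ is $r_{\rm e}=1+\varepsilon^2\bar P_2+O^*(\varepsilon^3)$. Let $u_2,\dots,u_k$ be independent Gaussians conditioned on $\mathbb B$. For $u\in\mathbb B$,

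$$\frac{dQ_0}{dp}(u)=\frac1{\gamma(\mathbb B)}\,\mathbb E\,\frac k{r_{\rm e}(u)+\sum_{i\ge2}r_{\rm e}(u_i)}=1-\frac{\varepsilon^2\bar P_2(u)}k+O^*(\varepsilon^3).$$

It follows that $\mathrm{KL}[Q_0\|p]\le\chi^2(Q_0\|p)\le C\varepsilon^4d^4/k^2+O^*(\varepsilon^6)$. Convexity of the divergence finishes the proof. ∎

### 7.4 Proof of Theorem 8

The batch is symmetric, so it cancels $P_1$. By Lemma 5 with $j=3$, it suffices to show $\operatorname{Var}\lambda(P_2)\le C$.

The radial rule is exact for $P_2$. Thus $\lambda(P_2)$ is the average of $F(O\xi/\sqrt d)$ over $\xi\in\mathcal C$, where $F(\omega)=\mathbb E_{u\sim\gamma}P_2(|u|\omega)$.

Let $P_2^{(k)}$ be the component of $P_2$ that is a spherical harmonic of degree $k$ on every centered sphere. By Jensen's inequality, the degree-$k$ component of $F$ has norm at most $\|P_2^{(k)}\|$. The addition formula [13] then gives

$$\operatorname{Var}\lambda(P_2)\le\sum_{k=2,4,6}\kappa_k\|P_2^{(k)}\|^2,\qquad \kappa_k=\mathbb E_{\xi,\xi'\in\mathcal C}\,G_k\big(\langle\xi,\xi'\rangle/d\big).$$

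Here $G_k$ are the normalized Gegenbauer polynomials:

$$G_2=\frac{dt^2-1}{d-1},\qquad G_4=\frac{(d+2)(d+4)t^4-6(d+2)t^2+3}{d^2-1},$$

$$G_6=\frac{(d+4)(d+6)(d+8)t^6-15(d+4)(d+6)t^4+45(d+4)t^2-15}{(d^2-1)(d+3)}.$$

By 6-wise independence, the second, fourth and sixth moments of $t=\langle\xi,\xi'\rangle/d$ are $1/d$, $(3d-2)/d^3$ and $(15d^2-30d+16)/d^5$. Substitution gives

$$\kappa_2=0,\qquad\kappa_4=\frac{4(d+4)}{d^3(d+1)},\qquad\kappa_6=\frac{256(d-2)(d+6)}{d^5(d+1)(d+3)}.$$

We already know $\|P_2^{(6)}\|^2\le Cd^4$. It remains to prove $\|P_2^{(4)}\|^2\le Cd^3$.

A quartic form of bounded operator norm has harmonic part of squared norm at most $Cd^3$, because removing traces decreases the Frobenius norm. This handles $h_2$.

Write $h_1=f_1+f_2$, where

$$f_2=(|u|^2-d-2)\,\frac{\langle b,u\rangle}{d+2}.$$

Then $f_1$ is a harmonic cubic form of bounded operator norm. Also $\|f_1\|^2\le Cd^2$ and $\|f_2\|^2\le Cd$, so $\|2f_1f_2+f_2^2\|^2\le Cd^3$.

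The degree-four component of $f_1^2$ is $|u|^2Y$ for a harmonic quartic $Y$. The Laplacian of $f_1^2$ is $2|\nabla f_1|^2$, and that of $|u|^2Y$ is $(2d+16)Y$. Hence $(d+8)Y$ is the harmonic part of $|\nabla f_1|^2$, which is a quartic form of bounded operator norm. Finally,

$$\big\||u|^2Y\big\|^2=(d+8)(d+10)\|Y\|^2\le Cd^3.\qquad∎$$

### 7.5 Proof of Theorem 9

Apply Lemma 6 to $\gamma$ and all nonconstant monomials of degree at most $6\ell$. Average the resulting measure with its reflection. This Gaussian batch integrates $P_i$ exactly for every even $i\le2\ell$, and cancels every odd $P_i$. In Lemma 5 with $j=2\ell+2$, the variance term vanishes, leaving $O^*(\varepsilon^{4\ell+4})$. ∎
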